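# Optimality of Fixed-Metric Proximal Gradient among All Hessian-Aware Separable Proximal Methods for Nonconvex Composite Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dogleg, quasi-Newton and variable-metric methods for minimizing a convex quadratic plus a nonconvex term $r$ seek Newton-like speed while using only simple proximal mappings of $r$. We determine what such methods can guarantee. An algorithm may randomize, may compute freely with the Hessian $M$, and in one call obtains the exact global minimizers of $r+h$ for any separable function $h$. For every $M$, the number of calls needed to find an $\varepsilon$-critical point from initial gap $\Delta$ lies between $c\chi_9\Delta/\varepsilon^2-1$ and $8\chi_1\Delta/\varepsilon^2+1$. Here $c>0$ is absolute, and $\chi_k$ is the largest $k$th singular value of an off-diagonal block of $M$. Proximal gradient with one fixed diagonal metric attains the upper bound. The complexity is $\Theta(\varepsilon^{-2})$ for every Hessian outside an explicit degenerate family. It is logarithmic for a diagonal matrix minus a rank-one term, but can be $\Theta(\varepsilon^{-2})$ for a diagonal matrix plus a rank-one term. The classical sublinear Kurdyka–Łojasiewicz (KŁ) rates are also unimprovable in this model.

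**Keywords:** Nonconvex composite optimization; Scaled proximal operator; Bregman proximal methods; Oracle complexity.

## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n} Q(x):=s(x)+r(x),\tag{1.1}
$$
in which $s$ is a known quadratic with Hessian $M\succeq0$ and $r$ is proper, lower semicontinuous and possibly nonconvex. Sparse least squares and robust principal component analysis (RPCA) have this form. For $M\succ0$, solving (1.1) amounts to evaluating the Hessian-scaled proximal operator of $r$, which is the subproblem of proximal Newton methods. Zhou and Dai [2] describe the design of an efficient solver for it as an open problem.

Many methods try to improve on proximal gradient (PG) while keeping its inexpensive subproblem. They use extrapolation [3], quasi-Newton directions [4], Douglas–Rachford splitting [5], or diagonal Newton metrics [6]. The dogleg method PDOM [2] inverts $M$ once and applies the ordinary proximal mapping along a path leading to the Newton point. The SHBB-PDOME method of Zhao, Wang, Yuan and Peng [1] combines this path with extrapolation, Barzilai–Borwein steplengths and a diagonal Bregman kernel. Its proved rates are nevertheless the classical KŁ rates of plain proximal methods [7]. This leads to our question: can *any* combination of the exact Hessian with adaptive steplengths, diagonal metrics and separable kernels have a better guarantee than PG?

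For convex $r$, improvements are known. For instance, a proximal mapping in a diagonal $\pm$ rank-one metric can be computed by bisection from diagonal ones [8]. For nonconvex $r$, the existing lower bounds do not decide the question (Table 1).

Carmon et al. [9] proved that gradient descent is optimal for smooth nonconvex functions in high dimension, and this was recently shown in fixed dimension [10, 11]. Lower bounds under KŁ inequalities appear in [12, 13]. These results concern local oracles, whereas a nonconvex proximal step is a global minimization and can reveal distant parts of the objective. The proximal lower bounds of [14] concern convex functions.

The closest result is due to Hamaguchi, Marumo and Takeda [15]. They show that deterministic algorithms need $\Omega(\varepsilon^{-2})$ Euclidean projections to find an $\varepsilon$-stationary point of a known concave quadratic on a convex set. Their quadratic is separable, so one call to the oracle studied here solves their instance.

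**Table 1.** Lower bounds of order $\varepsilon^{-2}$.

| Source | Objective | Oracle | Algorithms | Dimension |
|---|---|---|---|---|
| [9] | smooth | local derivatives | randomized | grows with $1/\varepsilon$ |
| [10] | smooth | value and gradient | randomized | fixed |
| [15] | a concave quadratic $+$ convex $r$ | Euclidean proximal map | deterministic | grows with $1/\varepsilon$ |
| This paper | any prescribed $s$ with $\chi_9>0$, $+$ nonconvex $r$ | global minimizers of $r+h$, any separable $h$ | randomized | fixed |

Our bounds are expressed through the numbers
$$
\chi_k=\chi_k(M):=\max_{S\subseteq\{1,\dots,n\}}\sigma_k(M_{S,S^c}),
$$
where $\sigma_k$ is the $k$th largest singular value, taken to be zero if there are fewer than $k$. We prove the following.

- **A bound for each Hessian.** Finding an $\varepsilon$-critical point takes between $c\chi_9\Delta/\varepsilon^2-1$ and $8\chi_1\Delta/\varepsilon^2+1$ calls (Theorem 3.2). The Hessian and the dimension stay fixed as $\varepsilon\to0$, and the hard objectives have a single critical point. For the three families of Hessians used in [1], the bounds match up to an absolute factor under the size conditions of Section 4.
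- **The exceptions.** The complexity is $\Theta(\varepsilon^{-2})$ unless, apart from boundedly many coordinates, $M$ is a diagonal matrix minus a positive semidefinite matrix of rank at most eight (Theorem 3.3). The sign matters. For $M=D-uu^\top$ with $D$ diagonal, $O(\log(1/\varepsilon))$ calls suffice. For $M=D+uu^\top$, $\Theta(\varepsilon^{-2})$ calls are needed once $u$ has ten nonzero entries (Theorem 3.4). Thus the rank-one calculus of [8] has no nonconvex counterpart for the plus sign.
- **No acceleration under the KŁ inequality.** The exponents of the sublinear rates in [7] and [1, Theorem 3.3] cannot be improved. For KŁ exponent $1/2$, the dependence on the condition number is linear (Theorem 3.5).

Hiding a minimizer at the end of nested random paths is a device used for local oracles in [11]. The new step is to make such a path opaque to every separable global query. For this we use an exchange inequality, which is an approximate form of the monotonicity argument from multi-marginal optimal transport [16].

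Section 2 defines the oracle and proves the upper bound. Section 3 contains the lower bounds and the classification. Section 4 treats specific Hessians, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2:=x^\top Hx$, $\mathbb B(z,a)$ for a closed ball, and $\iota_K$ for the indicator function of $K$. We set $L_s:=\|M\|$ and $M_{\rm off}:=M-\operatorname{Diag}(M)$. The Fréchet and limiting subdifferentials are $\hat\partial$ and $\partial$. By convention, $\operatorname{dist}(0,\emptyset)=+\infty$, and the function $+\infty$ has no minimizers. The quadratic $s$ and the starting point $x^0$ are arbitrary, fixed and known.

**Definition 2.1** (Admissible problems). A proper lower semicontinuous function $r$ is *$\Delta$-admissible* if $Q$ has bounded sublevel sets and $Q(x^0)-Q^\star\le\Delta$, where $Q^\star:=\min Q$. A point $x$ is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial Q(x))\le\varepsilon$.

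**Definition 2.2** (Separable oracle). A *call* submits a function $h(x)=\sum_{i=1}^n h_i(x_i)$, where each $h_i:\mathbb R\to(-\infty,+\infty]$ is lower semicontinuous. The answer is the set $\arg\min(r+h)$, together with the germ of $r$ at each of its points.

**Definition 2.3** (Complexity). An algorithm chooses its calls and its output $\hat x$ as arbitrary functions of the earlier answers and, measurably, of a random seed. We denote by $\mathcal N(\Delta,\varepsilon)$ the least $N$ for which some algorithm with at most $N$ calls outputs an $\varepsilon$-critical point with probability at least $1/2$ for every $\Delta$-admissible $r$.

A proximal step with any center, any steplength and any diagonal metric or separable Bregman kernel is one call. So is a coordinatewise trust-region step of this kind. The choice $h=\iota_{\{x\}}$ returns the value and all generalized derivatives of $r$ at $x$. Every computation with $s$, including Newton solves, is free. The methods of [1–6] therefore belong to the model. One iteration of SHBB-PDOME uses at most 13 calls.

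### 2.1. The Proximal Gradient Method with a Fixed Diagonal Majorizer

Put $D_0:=\operatorname{Diag}(M)+2\chi_1I$ and iterate
$$
x^{k+1}\in\arg\min_x\Big\{r(x)+\langle\nabla s(x^k),x\rangle+\tfrac12\|x-x^k\|_{D_0}^2\Big\}.\tag{2.1}
$$
The next result is the usual majorization argument, applied to this metric.

**Proposition 2.1** (Upper bound). *For admissible $r$, the vector $g^{k+1}:=(D_0-M)(x^k-x^{k+1})$ belongs to $\hat\partial Q(x^{k+1})$ and satisfies*
$$
\|g^{k+1}\|^2\le8\chi_1\big(Q(x^k)-Q(x^{k+1})\big).\tag{2.2}
$$
*Hence $\mathcal N(\Delta,\varepsilon)\le8\chi_1\Delta/\varepsilon^2+1$.*

*Proof.* For a uniformly random set $S$, let $M^S$ keep the entries of $M$ that have exactly one index in $S$. Then $\|M^S\|=\|M_{S,S^c}\|\le\chi_1$ and $\mathbb E M^S=M_{\rm off}/2$. So $\|M_{\rm off}\|\le2\chi_1$, and $H:=D_0-M$ satisfies $0\preceq H\preceq4\chi_1I$.

The objective in (2.1) equals $Q(x)+\frac12\|x-x^k\|_H^2$ up to a constant. It therefore has a minimizer, and Fermat's rule gives the inclusion. Comparison with $x^k$ gives $\|x^{k+1}-x^k\|_H^2\le2(Q(x^k)-Q(x^{k+1}))$, and $H^2\preceq4\chi_1H$ yields (2.2). Summing (2.2) and returning the iterate with the smallest $\|g^k\|$ proves the last claim. ∎

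### 2.2. Two Model Couplings

We reduce the lower bound to two fixed matrices $G$, each acting on a space $\mathbb R^d$ that is split into blocks of coordinates.

- **(G1)** $d=18$, with two blocks of size nine, $G=\begin{pmatrix}0&I\\ I&0\end{pmatrix}$, and $E=\{(z,z):z\in\mathbb R^9\}$.
- **(G2)** $d=10$, with ten blocks of size one, $G=I-\mathbf 1\mathbf 1^\top$, and $E=\mathbf 1^\perp$.

In both cases,
$$
G\text{ has zero diagonal blocks},\qquad \dim E=9,\qquad Gy=y\ \ (y\in E),\qquad G\succeq-9I.\tag{2.3}
$$
Fix an orthonormal basis $e_1,\dots,e_9$ of $E$. In case (G1), choose it so that $\langle e_1,y\rangle=(y_9+y_{18})/\sqrt2$.

**Definition 2.4** (Embedding). The Hessian $M$ *contains $G$ with strength $\omega>0$* if there is an injective $W\in\mathbb R^{n\times d}$ with three properties: columns from different blocks have disjoint supports, $W^\top MW+G$ is block diagonal, and $\|W\|^2\le1/\omega$.

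**Lemma 2.1** (Two embeddings).

(i) *If $\chi_9>0$, then $M$ contains (G1) with strength $\chi_9$, through a matrix $W$ satisfying $\|Wy\|^2\ge\langle e_1,y\rangle^2/\chi_9$ for all $y$.*

(ii) *If $w_1,\dots,w_{10}$ have disjoint supports and $w_i^\top Mw_k=1$ for $i\ne k$, then $M$ contains (G2) with strength $1/\max_i\|w_i\|^2$.*

*Proof.* (i) Let $S$ attain $\chi_9$. Let $(\sigma_i,u_i,w_i)$, $i\le9$, be the leading singular triples of $M_{S,S^c}$, with the vectors extended by zero to $\mathbb R^n$. Take $u_i/\sqrt{\sigma_i}$ as the first nine columns of $W$ and $-w_i/\sqrt{\sigma_i}$ as the last nine. The off-diagonal blocks of $W^\top MW$ are then $-I$. Moreover $\|Wy\|^2=\sum_{i\le9}(y_i^2+y_{9+i}^2)/\sigma_i$, which gives both norm bounds.

(ii) Take the $w_i$ as the columns of $W$. ∎

A *model query* is a function
$$
\Phi(y)=\tfrac12y^\top Gy+\sum_i h_i(y_{[i]}),
$$
where $y_{[i]}$ is the $i$th block of $y$ and the $h_i$ are lower semicontinuous with values in $(-\infty,+\infty]$. For an unknown function $F$ on $\mathbb R^d$, the answer is the set $\arg\min(F+\Phi)$, together with the germ of $F$ at each of its points.

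## 3. Main Results

We first construct random functions that are hard for model queries, and then transfer them to (1.1).

### 3.1. Description of the Hard Instances

For $a>0$, let $\mathcal U(a)$ be the law of $\xi=\sum_{i\le9}\xi_ie_i$, where the $\xi_i$ are independent and uniform on $\{0,1,\dots,\lfloor a/3\rfloor\}$. Then $\|\xi\|\le a$. An interval of length $\delta\ge1$ contains at most $2\delta$ integers, so
$$
\mathbb P(\xi\in Y)\le(6\delta/a)^9\qquad\text{if }\operatorname{diam}Y\le\delta\text{ and }\delta\ge1.\tag{3.1}
$$

Let $T_0\ge2^{16}$ be a power of two. It is an absolute constant, taken large enough for the estimates below. Put $\beta_0:=\sum_{i\ge0}(2^iT_0)^{-1/30}$, which tends to zero as $T_0\to\infty$.

We build a polygonal path $p_0,p_1,\dots,p_\nu$ in $E$ by appending vertices. Let $T$ be a power of two and let $p_j$ be the current last vertex. To *build a cell of size $T$ at $p_j$*, do nothing if $T<T_0$. Otherwise set
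$$
a=T^{4/5},\qquad T'=2^{\lfloor(5/6)\log_2T\rfloor},\qquad b=T/T',\tag{3.2}
$$
and carry out two steps.

1. Repeat $b$ times: append the vertex $p_j+\xi$ with a fresh independent $\xi\sim\mathcal U(a)$, and build a cell of size $T'$ at this vertex.
2. Append one more vertex $p_j+\xi$ with a fresh independent $\xi\sim\mathcal U(a)$.

The whole path is one *root cell* of size $\bar T\ge T_0$, built at $p_0=0$. The root follows the same two steps, with (3.2) replaced by $a=\bar T$, $T'=\bar T$ and $b=1$.

From now on, "cell" means a cell of size at least $T_0$. We call $j$ its *anchor*. Its *indices* are those of all vertices appended while it is built, and they form an interval starting at $j+1$. The $b+1$ indices appended directly in steps 1 and 2 are its *own* indices. The cells built in step 1, if any, are its *children*. We write $a':=(T')^{4/5}$, whether or not there are children. All of these combinatorial data, including $\nu$, are deterministic.

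Set $R_j:=3a$ if $j$ anchors a cell with parameter $a$, and $R_j:=0$ otherwise. Using balls of the full space $\mathbb R^d$, define
$$
K_0:=\mathbb B(0,3\bar T),\qquad K_m:=[p_{m-1},p_m]\cup\mathbb B(p_m,R_m)\quad(m\ge1),
$$
and $K_m^+:=\{y:\operatorname{dist}(y,K_m)\le1\}$. With $v_0:=0$ and $v_m:=v_{m-1}-\|p_m-p_{m-1}\|$, let
$$
f_m(y):=v_m+\|y-p_m\|+8\bar T\operatorname{dist}(y,K_m),\qquad F_k:=\min_{m\le k}f_m+\iota_{K_0},\qquad F:=F_\nu .
$$
Thus $F$ has a valley that descends along the path, and a cone around each anchor. The truncation $F_k$ depends only on $p_0,\dots,p_k$.

**Lemma 3.1** (Geometry of a cell). *For large $T_0$, every cell of size $T$ with anchor $j$, including the root, has the following properties.*

(i) *$\sqrt T\le a'\le a/4$, $\;b+1\le3T^{1/6}$, $\;(a'/a)^9\le T^{-6/5}$, and $(a/\sqrt T)(\sqrt T/a')^9\le2^9T^{-6/5}$.*

(ii) *$K_m^+\subseteq\mathbb B(p_j,2a)$ for each of its indices $m$, and $\|p_l-p_{l-1}\|\le3a$ for each own index $l$.*

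(iii) *The path from $p_j$ to its last vertex has length at most $5T$.*

(iv) *It has at most $T$ indices. For the root, also $\nu\ge\bar T/T_0$.*

*Proof.* (i) For a cell other than the root, $T^{5/6}/2\le T'\le T^{5/6}$, and hence $T^{2/3}/2\le a'\le T^{2/3}$. For the root, $a=T$ and $a'=T^{4/5}$. The claims follow by substitution.

(ii) We argue by induction. Own vertices lie within distance $a$ of $p_j$, and their balls have radius at most $3a'$. The sets $K_m^+$ of a child lie within distance $2a'$ of an own vertex. By convexity, all the sets in question lie in $\mathbb B(p_j,a+3a'+1)\subseteq\mathbb B(p_j,2a)$. The second claim follows from $\|p_l-p_j\|\le a$.

(iii) Let $\Lambda(T)$ be the largest possible length for a non-root cell, with $\Lambda(T)=0$ for $T<T_0$. By (ii), $\Lambda(T)\le b\Lambda(T')+6ba$, so
$$
\Lambda(T)/T\le\Lambda(T')/T'+12T^{-1/30}.
$$
Hence $\Lambda(T)\le12\beta_0T\le T$. The root has length at most $T+T+3T$.

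(iv) The number of indices of a non-root cell satisfies $q(T)=bq(T')+b+1$, with $q(T)=0$ for $T<T_0$. For large $T_0$ we have $b\ge3$ and $T'\ge2$. Thus $q(T)+1\ge b(q(T')+1)$ and $q(T)+2\le b(q(T')+2)$. Induction gives $q(T)+1\ge T/T_0$ and $q(T)+2\le T$. Finally, $\nu=q(\bar T)+2$. ∎

**Lemma 3.2** (A single critical point). *Each $F_k$ is semialgebraic and Lipschitz on its domain $K_0$. On $K_0$,*
$$
F_k(y)=\min\{f_m(y):m\le k,\ y\in K_m^+\},\qquad -5\bar T\le F_k(y)\le3\bar T.\tag{3.3}
$$
*From every $y\in K_0\setminus\{p_\nu\}$ there is a nontrivial segment in $K_0$ whose points $y'$ satisfy $F(y')\le F(y)-\|y'-y\|$. The unique minimizer of $F$ is $p_\nu$, with value $v_\nu$.*

*Proof.* The first claim is clear from the definition. On $K_0$ we have $f_0\le3\bar T$, while $v_m\ge-5\bar T$ by Lemma 3.1(iii). Hence $f_m>3\bar T$ outside $K_m^+$, which proves (3.3).

Let $y\in K_0\setminus\{p_\nu\}$, and let $m$ be the largest index with $F(y)=f_m(y)$. If $y=p_m$, then $m<\nu$ and $f_{m+1}(y)=v_m=f_m(y)$, a contradiction. So $y\ne p_m$. The set $K_m$ is star-shaped about $p_m$, so $\operatorname{dist}(\cdot,K_m)$ does not increase along the segment from $y$ to $p_m$. On this segment,
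$$
F(y')\le f_m(y')\le F(y)-\|y'-y\|.
$$
Finally, $F\ge v_\nu=f_\nu(p_\nu)$. ∎

### 3.2. The Exchange Inequality and the Progress of an Algorithm

A separable function has the same sum over two points as over the two points obtained by exchanging some of their blocks. The coupling $G$ does not. As a result, the near-minimizers of any query can approach $E$ at essentially one location only.

**Lemma 3.3** (Exchange inequality). *Let $\Phi$ be a model query, $z\in\mathbb R^d$ and $a,T,\rho>0$. Put*
$$
\mathcal A:=\big\{x\in\mathbb B(z,2a):\ \Phi(x)<\infty,\ \ \Phi(x)\le\Phi(y)+8T\ \text{ for all }y\in\mathbb B(z,3a)\big\}.
$$
*Then $\mathcal A_\rho:=E\cap(\mathcal A+\mathbb B(0,\rho))$ has diameter at most $8(\sqrt T+\rho)$.*

*Proof.* Let $p,p'\in\mathcal A_\rho$ lie within distance $\rho$ of $x,x'\in\mathcal A$, respectively, and set $\delta:=x-x'$. Form a random point $y$ by taking each block from $x$ or from $x'$, independently and with equal probabilities. Then
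$$
\|y-z\|^2\le\|x-z\|^2+\|x'-z\|^2\le8a^2,
$$
so $y\in\mathbb B(z,3a)$.

The expectation of $\sum_ih_i(y_{[i]})$ is the average of its values at $x$ and $x'$. Since $G$ has zero diagonal blocks, $\mathbb E\,y^\top Gy=\frac14(x+x')^\top G(x+x')$. Therefore
$$
\mathbb E\,\Phi(y)=\tfrac12\big(\Phi(x)+\Phi(x')\big)-\tfrac18\delta^\top G\delta .
$$
The definition of $\mathcal A$ now gives $\delta^\top G\delta\le64T$.

Write $\delta=\delta_E+\delta_\perp$ with $\delta_E\in E$ and $\delta_\perp\perp E$. By (2.3), $\delta^\top G\delta\ge\|\delta_E\|^2-9\|\delta_\perp\|^2$. Because $p-p'\in E$, we have $\|\delta_\perp\|\le2\rho$ and $\|p-p'-\delta_E\|\le2\rho$. Hence $\|\delta_E\|\le8\sqrt T+6\rho$, and the claim follows. ∎

Fix a deterministic algorithm that makes model queries. When it is run on $F_k$, let $X_t$ be the set returned at step $t$. Define its *frontier* by
$$
J_0:=0,\qquad J_t:=\max\big(\{J_{t-1}+1\}\cup\{m\le k:K_m^+\cap X_t\ne\emptyset\}\big).
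$$
We say that query $t$ is made *from* the frontier $J_{t-1}$. Step $t$ is a *jump* if $J_t\ge J_{t-1}+2$, and its length is $J_t-J_{t-1}$.

**Lemma 3.4** (Truncation). *As long as the frontier of the run on $F$ is at most $k$, the runs on $F$ and on $F_k$ have the same answers and frontiers. In particular, each query made on $F$ from a frontier $i\le k$ is also made on $F_k$ from the frontier $i$.*

*Proof.* Suppose that the runs agree before step $t$ and that $J_t\le k$ in the run on $F$. Both runs submit the same query $\Phi$. If $\Phi\equiv+\infty$ on $K_0$, both answers are empty.

Otherwise $X_t\ne\emptyset$ by compactness, and $X_t$ avoids the closed sets $K_m^+$ with $m>k$. By (3.3), $F=F_k$ near every point of $X_t$. Since $F\le F_k$ everywhere, $F+\Phi$ and $F_k+\Phi$ have the same minimizers. So the answers and the new frontiers coincide. ∎

**Lemma 3.5** (Jumps cover little of the path). *For large $T_0$, the total length $Z$ of all jumps in the run on $F$ satisfies $\mathbb EZ\le\nu/40$.*

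*Proof.* Consider a jump from $i=J_{t-1}$ to $m=J_t$, caused by a query $\Phi$. Charge it to the innermost cell whose indices include both $i+1$ and $m$. Let this cell have anchor $j\le i$ and parameters $T,a,a',b$. Let $\mathcal A$ be the set in Lemma 3.3 for $\Phi$ and $z=p_j$.

*A jump produces a point of $\mathcal A$.* Choose $x\in X_t\cap K_m^+$. By Lemma 3.1(ii), $x\in\mathbb B(p_j,2a)$. No set $K_{m'}^+$ with $m'>m$ contains $x$, so (3.3) and Lemma 3.1(iii) give
$$
F(x)\ge v_m\ge v_j-5T.
$$
For $y\in\mathbb B(p_j,3a)\subseteq K_j\subseteq K_0$, we have $F(y)\le f_j(y)\le v_j+3T$. Since $x$ minimizes $F+\Phi$, it follows that $x\in\mathcal A$.

*Two types of jump.* We claim that the cell has an own index $l$ with $i<l\le m$ for which one of the following holds:

(a) $\|x-p_l\|\le4a'$;

(b) $i\le l-2$ and $\operatorname{dist}(x,[p_{l-1},p_l])\le1$.

If $m$ is an own index, take $l=m$ and use $R_m+1\le4a'$. Otherwise $m$ belongs to a child, whose anchor $l$ is an own index. The charged cell is innermost, so $i<l$. Lemma 3.1(ii), applied to the child, gives (a).

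Now fix a cell and an own index $l$. We bound the probability that a jump charged to this cell satisfies (a) or (b) with this $l$.

*Type (a).* Condition on $p_0,\dots,p_{l-1}$. This fixes $p_j$ and the run on $F_{l-1}$. Frontiers increase strictly, so that run makes at most $l-j\le T$ queries from frontiers in $[j,l-1]$. By Lemma 3.4, the query causing the jump is one of them.

For each of these queries, (a) requires $p_l\in\mathcal A_{4a'}$, a fixed set of diameter at most $40a'$. Conditionally, $p_l-p_j\sim\mathcal U(a)$. By (3.1), type (a) has probability at most
$$
T\,(240a'/a)^9.\tag{3.4}
$$

*Type (b).* Here $j\le l-2$. Condition on $p_0,\dots,p_{l-2}$. As before, the query causing the jump is one of at most $T$ fixed queries of the run on $F_{l-2}$. The index $l-1$ is an own index of the cell or of one of its children. Thus $p_{l-1}$ and $p_l$ are conditionally independent, and each is a fixed point plus a vector with law $\mathcal U(a)$ or $\mathcal U(a')$.

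Let $q:=\lceil3a/\sqrt T\rceil$, and consider the points
$$
z_\lambda:=(1-\lambda)p_{l-1}+\lambda p_l,\qquad\lambda\in\{0,1/q,\dots,1\}.
$$
There are at most $5a/\sqrt T$ of them, spaced at most $\sqrt T$ apart. Under (b), one of them lies within distance $\sqrt T/2+1\le\sqrt T$ of $x$. It then belongs to $\mathcal A_{\sqrt T}$, which has diameter at most $16\sqrt T$.

For fixed $\lambda$, one endpoint has weight at least $1/2$ in $z_\lambda$. Given the other endpoint, it must lie in a fixed set of diameter at most $32\sqrt T$. By (3.1), type (b) has probability at most
$$
T\cdot\frac{5a}{\sqrt T}\,\big(192\sqrt T/a'\big)^9.\tag{3.5}
$$

*Summation.* By Lemma 3.1(i), the sum of (3.4) and (3.5) is at most $CT^{-1/5}$, where $C$ is absolute and independent of $T_0$. For each $l$, at most one jump satisfies $i<l\le m$. The expected number of jumps charged to the cell is therefore at most
$$
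(b+1)\,CT^{-1/5}\le3CT^{-1/30}.
$$
The length of each such jump is at most the number of indices of the cell.

Cells of equal depth have equal sizes and disjoint index sets. Different depths have different sizes, except for the root and its child. Hence $\mathbb EZ\le6C\beta_0\nu$, which is at most $\nu/40$ for large $T_0$. ∎

From now on $T_0$ is fixed.

**Proposition 3.1** (Lower bound for the models). *Let $\bar T>2T_0(N+1)$. The output $\hat y$ of any deterministic algorithm that makes $N$ model queries to $F$ satisfies, with probability at least $4/5$,*
$$
F(\hat y)-\min F\ge\bar T/100\qquad\text{and}\qquad|\langle e_1,\hat y-p_\nu\rangle|\ge\bar T/100 .
$$

*Proof.* Append one more query, whose separable part is $\iota_{\{\hat y\}}$. By Lemma 3.5 and Markov's inequality, $Z\le\nu/2$ with probability at least $0.95$. On this event, Lemma 3.1(iv) gives
$$
J_{N+1}\le N+1+Z<\nu .
$$
Then $\hat y$ equals the output $\hat y'$ of the run on $F_{\nu-1}$, by Lemma 3.4. Moreover $\hat y\notin K_0\cap K_\nu^+$, so
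$$
F(\hat y)\ge v_{\nu-1}=\min F+\|p_\nu-p_{\nu-1}\|.
$$

The vertex $p_\nu$ has law $\mathcal U(\bar T)$ and is independent of $p_{\nu-1}$ and $\hat y'$. For either of these two points $z$, the event $|\langle e_1,p_\nu-z\rangle|<\bar T/100$ has probability at most $3(\bar T/50+1)/\bar T\le0.07$. The total failure probability is at most $0.19$. ∎

### 3.3. Complexity of Finding Critical Points

Put $c:=1/(32T_0)$.

**Theorem 3.1** (Hard regularizers for a prescribed Hessian). *Suppose that $M$ contains (G1) or (G2) with strength $\omega$. Let $\Delta>0$, and consider any randomized algorithm making at most $N$ calls. There is a $\Delta$-admissible semialgebraic function $r$, Lipschitz on its compact convex domain, with the following properties.*

(i) *$Q$ has a unique minimizer $x^\star$, and $Q-Q^\star\le\Delta$ on $\operatorname{dom}Q$.*

(ii) *$\operatorname{dist}(0,\partial Q(x))^2\ge c\,\omega\Delta/(N+1)$ for every $x\ne x^\star$.*

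(iii) *With probability at least $4/5$, the output satisfies $Q(\hat x)-Q^\star\ge\Delta/800$. For the embedding of Lemma 2.1(i), it also satisfies $\|\hat x-x^\star\|^2\ge(N+1)\Delta/\chi_9$ on the same event.*

*Proof.* Let $\bar T$ be the power of two with $2T_0(N+1)<\bar T\le4T_0(N+1)$, and put $\tau^2:=\Delta/(8\bar T)$. Define
$$
Q(x^0+\tau Wy):=\tau^2F(y),\qquad Q:=+\infty\ \text{ off }x^0+\operatorname{range}W,\qquad r:=Q-s .
$$
Lemma 3.2 gives admissibility, the regularity of $r$, and (i), with $x^\star=x^0+\tau Wp_\nu$.

Let $g\in\hat\partial Q(x)$ with $x\ne x^\star$. Testing $g$ along the image of the descent segment in Lemma 3.2 gives $\|g\|\,\|W\|\ge\tau$. Thus
$$
\|g\|^2\ge\omega\tau^2\ge c\,\omega\Delta/(N+1).
$$
The same bound holds at all points near $x$, so it passes to limiting subgradients. This proves (ii).

Given a call $h$, put $\Phi(y):=\tau^{-2}(h-s)(x^0+\tau Wy)$. Each coordinate of $Wy$ depends on at most one block of $y$, and $W^\top MW+G$ is block diagonal. So $\Phi$ is a model query. Since
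$$
(r+h)(x^0+\tau Wy)=\tau^2(F+\Phi)(y),
$$
the answer to $\Phi$ determines the answer to $h$.

For each seed, the algorithm therefore induces a deterministic algorithm for the model. We define its output $\hat y$ by requiring $x^0+\tau W\hat y$ to be the orthogonal projection of $\hat x$ onto $x^0+\operatorname{range}W$. Then
$$
Q(\hat x)\ge\tau^2F(\hat y),\qquad\|\hat x-x^\star\|\ge\tau\|W(\hat y-p_\nu)\|.
$$
On the event of Proposition 3.1, the gap is at least $\tau^2\bar T/100=\Delta/800$. For the embedding of Lemma 2.1(i), also
$$
\|\hat x-x^\star\|^2\ge\frac{\tau^2\bar T^2}{10^4\chi_9}\ge\frac{(N+1)\Delta}{\chi_9},
$$
because $T_0\ge2^{16}$.

There are finitely many paths. Averaging over paths and seeds shows that, for some path, this event has probability at least $4/5$ over the seed. ∎

**Theorem 3.2** (Complexity for each Hessian). *For every dimension, every $M\succeq0$ and all $\Delta,\varepsilon>0$,*
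$$
c\,\frac{\chi_9(M)\,\Delta}{\varepsilon^2}-1\ \le\ \mathcal N(\Delta,\varepsilon)\ \le\ 8\,\frac{\chi_1(M)\,\Delta}{\varepsilon^2}+1 .
$$
*The lower bound also holds with $\omega$ in place of $\chi_9$ whenever $M$ contains (G2) with strength $\omega$.*

*Proof.* The upper bound is Proposition 2.1. Suppose that $M$ contains a model with strength $\omega$ and that $N+1<c\,\omega\Delta/\varepsilon^2$. In Theorem 3.1, the only $\varepsilon$-critical point is then $x^\star$, and the algorithm misses it with probability at least $4/5$. If $\chi_9>0$, Lemma 2.1(i) allows $\omega=\chi_9$. If $\chi_9=0$, the stated bound is trivial. ∎

**Remark 3.1** (A stronger oracle). Let $S$ attain $\chi_9$. The proof applies unchanged to all lower semicontinuous calls $h_1(x_S)+h_2(x_{S^c})$, since these still induce model queries for (G1). The lower bound thus also covers dense metrics within each of the two groups, and exact alternating minimization between them.

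### 3.4. The Exceptional Hessians

The condition $\chi_9>0$ holds for generic $M$ when $n\ge18$. The second model covers many of the remaining Hessians.

**Theorem 3.3** (Classification). *For every $M\succeq0$, at least one of the following holds.*

(i) *$\mathcal N(\Delta,\varepsilon)=\Theta(\Delta/\varepsilon^2)$ as $\Delta/\varepsilon^2\to\infty$, with constants depending on $M$.*

(ii) *After at most 88 coordinates are deleted, $M$ is a diagonal matrix minus a positive semidefinite matrix of rank at most eight.*

*Proof.* By Theorem 3.2, (i) holds if $M$ contains either model. We may therefore assume that $\chi_9=0$, and also that $M$ is not diagonal.

Choose disjoint index sets $I,J$ of equal size, as large as possible, such that $M_{IJ}$ is invertible. Then $1\le|I|\le8$. Put $U_0:=(I\cup J)^c$. For distinct $i,k\in U_0$, the matrix $M_{I\cup\{i\},J\cup\{k\}}$ is singular, so
$$
M_{ik}=M_{iJ}M_{IJ}^{-1}M_{Ik}.
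$$
Thus $M_{U_0U_0}$ agrees off the diagonal with a matrix $P$ of rank at most eight. Such a matrix $P$ is symmetric, so $P_{ik}=z_i^\top\Sigma z_k$ for some vectors $z_i\in\mathbb R^8$ and a symmetric matrix $\Sigma$.

For $t=1,\dots,10$, let $S_t\subseteq U_{t-1}$ index a basis of $V_t:=\operatorname{span}\{z_i:i\in U_{t-1}\}$, and put $U_t:=U_{t-1}\setminus S_t$. The sets $S_t$ are disjoint, and $V_1\supseteq\dots\supseteq V_{10}$.

Suppose that some $z\in V_{10}$ has $z^\top\Sigma z=1$. For each $t$, write $z=\sum_{i\in S_t}(w_t)_iz_i$ with $w_t$ supported on $S_t$. Then $w_t^\top Mw_{t'}=1$ for $t\ne t'$, and Lemma 2.1(ii) gives (i).

Otherwise $\Sigma$ is negative semidefinite on $V_{10}$, so $P_{U_9U_9}\preceq0$. The complement of $U_9$ has at most $16+9\cdot8=88$ elements, which gives (ii). ∎

Some exceptional family is necessary, and the sign in (ii) cannot be reversed.

**Theorem 3.4** (Rank-one perturbations). *Let $D$ be diagonal and $u\ne0$.*

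(i) *If $M=D-uu^\top$, then $\mathcal N(\Delta,\varepsilon)\le5+2\log_2(1+\|u\|^2\Delta/\varepsilon^2)$.*

(ii) *If $M=D+uu^\top$ and $u$ has at least ten nonzero entries, then $\mathcal N(\Delta,\varepsilon)=\Theta(\Delta/\varepsilon^2)$. If, moreover, all entries of $u$ have the same modulus, then*
$$
\frac{c\,\|u\|^2\Delta}{20\,\varepsilon^2}-1\le\mathcal N(\Delta,\varepsilon)\le\frac{4\|u\|^2\Delta}{\varepsilon^2}+1 .
$$

*Proof.* (i) We reduce the problem to a one-dimensional search, where a logarithmic bound is known for smooth functions [17]. For $z\in\mathbb R$, the function $s(x)+\frac12(u^\top x-z)^2$ is a separable quadratic. One call therefore yields
$$
\psi(z):=\min_x\big\{Q(x)+\tfrac12(u^\top x-z)^2\big\}
$$
and a minimizer $x_z$. With $\gamma_z:=z-u^\top x_z$, we have
$$
\gamma_zu\in\hat\partial Q(x_z),\qquad\psi(z+t)\le\psi(z)+\gamma_zt+t^2/2.\tag{3.6}
$$

Put $\eta:=\varepsilon/\|u\|$, $z_0:=u^\top x^0$ and $\Psi(z):=\psi(z)+\frac\eta2|z-z_0|$. Let $k\ge0$ be the least integer with $2^k\ge2\Delta/\eta^2$. Since $\psi\ge Q^\star$ and $\psi(z_0)\le Q(x^0)$, we have $\Psi(z_0)\le\Psi(z_0\pm2^k\eta)$.

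If $\Psi(z)\le\Psi(z\pm2t)$, then a minimizer $z'$ of $\Psi$ on $\{z-t,z,z+t\}$ satisfies $\Psi(z')\le\Psi(z'\pm t)$. After $k$ such halvings and $2k+1$ calls, we have a point $z$ with $\Psi(z)\le\Psi(z\pm\eta)$. By (3.6), $0\le\pm\gamma_z\eta+\eta^2$. Hence $|\gamma_z|\le\eta$, and $x_z$ is $\varepsilon$-critical. The choice of $k$ gives the stated count.

(ii) Partition the support of $u$ into ten nonempty sets, and let $u^{(t)}$ be the corresponding parts of $u$. Lemma 2.1(ii) applies to $w_t=u^{(t)}/\|u^{(t)}\|^2$ and gives strength $\min_t\|u^{(t)}\|^2$. For equal moduli and a balanced partition, this is at least $\|u\|^2/20$. Also $\chi_1=\max_S\|u_S\|\|u_{S^c}\|\le\|u\|^2/2$. Theorem 3.2 completes the proof. ∎

In particular, the loss $\frac12(u^\top x-y)^2$ of a single linear measurement already has the full worst-case complexity.

### 3.5. KŁ-Based Rates

For $\mu>0$ and $\theta\in[0,1)$, consider admissible problems that satisfy the global KŁ inequality
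$$
\operatorname{dist}(0,\partial Q(x))\ge\mu\,(Q(x)-Q^\star)^\theta\qquad\text{whenever }Q^\star<Q(x)<\infty.\tag{3.7}
$$

**Theorem 3.5** (No acceleration under the KŁ inequality). *Let $\chi_9>0$.*

(i) *Suppose that an algorithm with $N$ calls achieves $Q(\hat x)-Q^\star<\Delta/800$, with probability at least $1/2$, on every $\Delta$-admissible problem satisfying (3.7). Then $N+1>c\chi_9\Delta^{1-2\theta}/\mu^2$. Method (2.1) achieves this reduction with $O(1+\chi_1\Delta^{1-2\theta}/\mu^2)$ calls.*

(ii) *Let $\theta>1/2$ and put*
$$
\Delta_N:=\Big(\frac{c\chi_9}{\mu^2(N+1)}\Big)^{1/(2\theta-1)}.
$$
*For every algorithm with $N$ calls, there is a $\Delta_N$-admissible problem satisfying (3.7), with unique minimizer $x^\star$, such that with probability at least $4/5$,*
$$
Q(\hat x)-Q^\star\ge\frac{\Delta_N}{800}=\Omega\big(N^{-\frac1{2\theta-1}}\big),\qquad\|\hat x-x^\star\|\ge\frac{\sqrt c\,\Delta_N^{1-\theta}}{\mu}=\Omega\big(N^{-\frac{1-\theta}{2\theta-1}}\big).
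$$

*Proof.* Suppose that $N+1\le c\chi_9\Delta^{1-2\theta}/\mu^2$. Parts (i) and (ii) of Theorem 3.1 show that its instance satisfies (3.7). Part (iii) then gives the lower bound in (i). For $\Delta=\Delta_N$ the supposition holds with equality, and part (iii) gives both bounds in (ii).

For the upper bound, combine (2.2) with (3.7). Every step of (2.1) that ends with gap at least $\Delta/800$ decreases $Q$ by at least $\mu^2(\Delta/800)^{2\theta}/(8\chi_1)$. The total decrease is at most $\Delta$. ∎

The exponent of the distance bound in (ii) is exactly that of [1, Theorem 3.3(iii)]. If $\theta=1/2$ and $\chi_9$ is comparable to $L_s$, part (i) shows that a fixed reduction of the gap costs order $\kappa=L_s/\mu^2$ calls. An accelerated dependence $\sqrt\kappa$ is therefore impossible.

**Remark 3.2** (Scope). These are worst-case statements, and the hard function $r$ depends on the budget $N$. They do not exclude faster methods for a particular penalty such as $\|x\|_0$, or fast local convergence near a nondegenerate solution. The constant $c$ is very small, and we have not optimized it or the number nine.

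## 4. Applications

We now estimate $\chi_1$ and $\chi_9$ for the three families of Hessians used in [1]. Every block $M_{S,S^c}$ is a submatrix of $M-\frac{L_s}2I$, so $\chi_1\le L_s/2$. For a uniformly random $S$, we have $\mathbb E\|M_{S,S^c}\|_F^2=\|M_{\rm off}\|_F^2/4$. If $\operatorname{rank}M\le m$, then also $\|M_{S,S^c}\|_F^2\le8\chi_1^2+m\chi_9^2$. Therefore
$$
\chi_9^2\ge\frac{\|M_{\rm off}\|_F^2-8L_s^2}{4m}.\tag{4.1}
$$

### 4.1. Subsampled Cosine Transforms

Let $A$ consist of any $m$ rows of the orthogonal $n\times n$ discrete cosine transform, with $32\le m\le n/4$. Then $M=A^\top A$ is a projection of rank $m$, with $L_s=1$ and $M_{ii}\le2m/n\le1/2$. Hence $\|M_{\rm off}\|_F^2=m-\sum_iM_{ii}^2\ge m/2$, and (4.1) gives $\chi_9\ge L_s/4$.

### 4.2. Gaussian Sensing Matrices

Let $M=A^\top A$, where $A\in\mathbb R^{m\times n}$ has independent centered Gaussian entries of variance $1/m$. Let $m\to\infty$ with $n/m\to\alpha\in[1,\infty)$. Standard results [18] give $L_s\to(1+\sqrt\alpha)^2\le4\alpha$ and $\|M\|_F^2/m\to\alpha+\alpha^2$ in probability. Since $\sum_iM_{ii}^2/m\to\alpha$, (4.1) gives $\chi_9\ge L_s/9$ with probability tending to one.

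### 4.3. Robust Principal Component Analysis

The loss $\frac12\|Y-L-S\|_F^2$ has Hessian $\begin{pmatrix}I&I\\ I&I\end{pmatrix}$, with $L_s=2$. If $Y$ has at least nine entries, separating the entries of $L$ from those of $S$ gives $\chi_9=\chi_1=L_s/2$.

In each of the three cases, Theorem 3.2 gives $\mathcal N(\Delta,\varepsilon)=\Theta(L_s\Delta/\varepsilon^2)$ for large $L_s\Delta/\varepsilon^2$, with absolute constants.

## 5. Conclusion

For a general nonconvex regularizer, an exact Hessian cannot replace the Hessian-scaled proximal mapping. Outside an explicit degenerate family of Hessians, every method built on separable proximal subproblems needs order $\varepsilon^{-2}$ of them in the worst case, and PG with a fixed diagonal metric attains this order. A better guarantee for dogleg, Barzilai–Borwein or separable Bregman schemes must therefore use properties of $r$ beyond proximal access and the KŁ inequality.

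Two questions are not settled here. One is the exact complexity within the family of Theorem 3.3(ii). The other is whether, for $\theta=1/2$, the lower bound $\Omega(\kappa)$ for one reduction of the gap extends to $\Omega(\kappa\log(1/\varepsilon))$ in this model.
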